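# A Short Energy Proof of Deadlock Resolution for Robot Pairs and Equilateral Triples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers built from control barrier functions (CBFs) keep robots apart, but they can halt the robots short of their goals. Grover, Liu and Sycara resolve such a deadlock of double-integrator robots by rotating the group rigidly and then releasing it under PD control. Their main theorem says that, for overdamped gains and goals farther apart than the safety distance, deadlock does not recur and the robots converge to their goals. We give a short proof that needs neither dual variables nor closed-form trajectories. Along the line of contact at the moment of release, the separation of two robots is a damped oscillator starting from rest, so it lacks the energy to return to its starting value. The proof works for all positive gains and allows release after a finite time. As in the original analysis, the maneuver starts from an exact deadlock and is not subject to acceleration limits. It applies to two robots, or to three mutually touching robots with equidistant goals.

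**Keywords:** Collision Avoidance, Deadlock, Control Barrier Functions

## 1 Introduction

A robot in a shared workspace often passes its goal-seeking control through a quadratic program (QP) that enforces CBF constraints [3,4]. The QP may return zero while the robot stands away from its goal, which is called *deadlock*. Grover, Liu and Sycara [1] proposed a remedy in three phases: run the QP until deadlock, rotate the group until it lines up with the goals, and finish with the unfiltered PD controllers.

Their main result [1, Theorem 6] assumes overdamped gains and a distance $D_G$ between goals that exceeds the safety distance $D_s$. It concludes that the robots do not deadlock again and that they converge to their goals. The proof draws on a KKT analysis, a family of collinear deadlocks and a feedback linearization. It then changes coordinates, solves the dynamics and checks the signs of the resulting exponentials. We ask three questions about this argument:

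1. Which property of deadlock does the guarantee need?
2. Does it need overdamping?
3. How accurately must the rotation be completed?

For two robots, we need only that deadlocked robots touch. Any positive damping suffices, and the rotation may stop at any angular error below $\arccos(D_s/D_G)$. The last point closes a gap: the proof in [1] switches at exact alignment and rest, a state that its rotation reaches only in the limit. One further lemma handles three mutually touching robots with equidistant goals, a case for which [1] omits the proof.

We keep the standing assumptions of that proof. The robots share their gains, the first phase ends in an exact deadlock of all robots, and the later phases ignore acceleration limits. Neither proof concerns runs that never leave the first phase.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 shows that deadlock requires contact, and Section 5 adds the lemma for three robots. Section 6 proves the theorem. The appendix, on which the theorem does not depend, recovers the further claim of [1] that overdamping makes the distances non-decreasing. It also shows why three goals cannot be arbitrary.

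## 2 Prior Work

Our tools come from avoidance control, and the statement we prove comes from the literature on deadlock.

### 2.1 Prior Work on Avoidance Control

The QP below is due to Wang, Ames and Egerstedt [4]. Replacing a disc constraint by a separating half-plane is a standard device, used for example in buffered Voronoi cells [5]. Inner products of relative start and goal vectors certify synchronized straight-line motions in [6]. Confining a damped system by its energy is classical, and reference governors use energy and Lyapunov level sets in this way [7,8]. For real closed-loop poles, Arslan and İşleyen [9] confine the trajectory to a simplex. Their theorem could replace the safety computation in [1], but it would absorb the work and would not cover underdamped gains. Appendix A uses an elementary fact of the same kind.

### 2.2 Prior Work on Deadlock Resolution

The strategy and the theorem are from [1], whose appendix also suggests, without proof, leaving the rotation early. The journal paper [2] treats single integrators and refers to [1] for double integrators. Later methods use different controllers, based on speed adjustments [10], auxiliary barriers [11] or coupled barriers [12]. We know of no other proof of the double-integrator theorem.

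What we add is the choice of coordinate in which to measure energy: the direction of contact at release. A rigid rotation has no relative velocity in this direction, so neither exact alignment nor rest is required.

## 3 Avoidance Control with CBFs: Review

Robot $i\in\{1,\dots,N\}$ has position $p_i\in\mathbb R^2$, velocity $v_i=\dot p_i$, control $u_i=\dot v_i$ and goal $g_i$. Its nominal PD control is

$$\hat u_i=-k_p(p_i-g_i)-k_vv_i,\qquad k_p,k_v>0. \tag{1}$$

The gains are *overdamped* if $k_v^2>4k_p$. Write $\Delta p_{ij}=p_i-p_j$, and likewise $\Delta v_{ij}$ and $\Delta g_{ij}$. Put $r_{ij}=\|\Delta p_{ij}\|$, so that $\dot r_{ij}=\Delta p_{ij}^T\Delta v_{ij}/r_{ij}$. Two robots *touch* if $r_{ij}=D_s$, where $D_s>0$.

Given acceleration limits $\alpha_i>0$, let $\sigma_{ij}=\sqrt{2(\alpha_i+\alpha_j)(r_{ij}-D_s)}$ for $r_{ij}\ge D_s$, and set

$$h_{ij}=\sigma_{ij}+\dot r_{ij},\qquad b_{ij}=r_{ij}h_{ij}^3+\frac{(\alpha_i+\alpha_j)\,r_{ij}\dot r_{ij}}{\sigma_{ij}}+\|\Delta v_{ij}\|^2-\dot r_{ij}^2. \tag{2}$$

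Here $h_{ij}$ is the barrier function. As in [1], the fraction is read as zero when $\dot r_{ij}=0$. The filtered control $u_i^*$ solves

$$\min_u\ \|u-\hat u_i\|^2\quad\text{subject to}\quad -\Delta p_{ij}^Tu\le\frac{\alpha_i}{\alpha_i+\alpha_j}\,b_{ij}\ \ (j\ne i),\qquad \|u\|_\infty\le\alpha_i. \tag{3}$$

We use only one property of $b_{ij}$, which is immediate from (2) and $|\dot r_{ij}|\le\|\Delta v_{ij}\|$:

$$r_{ij}>D_s\ \text{ and }\ \dot r_{ij}\ge0\quad\Longrightarrow\quad b_{ij}>0. \tag{4}$$

## 4 Analysis of $N$ Robot Deadlock

**Definition 1 ([1,4]).** Robot $i$ is in *deadlock* if $v_i=0$, $u_i^*=0$ and $p_i\ne g_i$. A *system deadlock* is a state in which every robot is in deadlock.

Like [1], we focus on system deadlock. The next lemma is the first-order optimality condition for (3) at $u=0$.

**Lemma 1 (Deadlock Needs Contact).** *Let robot $i$ be in deadlock with $\dot r_{ij}\ge0$ for all $j\neq i$, as is the case in a system deadlock. If a vector $e$ satisfies $e^T\Delta p_{ij}\ge0$ for every robot $j$ touching $i$, then $e^T(g_i-p_i)\le0$. In particular, robot $i$ touches another robot.*

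*Proof.* The control $0$ is feasible in (3). So is $\varepsilon e$ for small $\varepsilon>0$: the constraints from touching robots hold by the choice of $e$, and the others are slack at $0$ by (4) and $\alpha_i>0$. Optimality of $0$ gives $\|\varepsilon e-\hat u_i\|^2\ge\|\hat u_i\|^2$. Expanding and letting $\varepsilon\to0$ yields $0\ge e^T\hat u_i=k_p\,e^T(g_i-p_i)$. If no robot touched $i$, the choice $e=g_i-p_i$ would force $p_i=g_i$. ∎

## 5 Three Robot Deadlock

This section is not needed for two robots. The three-robot rotation of [1] holds all three distances at $D_s$. It therefore applies to deadlocks in which every pair touches, called *Category A*; this restriction is explicit in [2, Section 6]. We take the goals to be pairwise $D_G$ apart, as they are in the three-robot deadlocks constructed in [1].

A rotation cannot align a labeled triangle with its mirror image, so we must exclude that possibility.

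**Lemma 2 (Matching Orientation).** *Consider a Category A deadlock whose goals are pairwise $D_G>D_s$ apart. There is a rotation $Q$ such that*

$$\Delta g_{ij}=\frac{D_G}{D_s}\,Q\,\Delta p_{ij}\qquad\text{for all }i,j. \tag{5}$$

*Proof.* Both triangles are equilateral, so (5) holds for an orthogonal matrix $Q$. Suppose $Q$ is a reflection, and let $e$ span its axis. Choose $i$ to maximize $e^Tp_i$ and $j$ to minimize $e^Tp_j$. The robots are not collinear, so $e^T\Delta p_{ij}>0$. Lemma 1, applied to robot $i$ with $e$ and to robot $j$ with $-e$, gives $e^T\Delta g_{ij}\le e^T\Delta p_{ij}$. But $e^TQ=e^T$, so (5) gives $e^T\Delta g_{ij}=(D_G/D_s)\,e^T\Delta p_{ij}$, which is larger. ∎

## 6 Deadlock Resolution

Let $\theta$ and $\beta$ be the polar angles of $\Delta p_{21}$ and $\Delta g_{21}$. The strategy of [1] runs as follows.

1. The robots apply (3) until they are in system deadlock, at time $t_1$. We choose the angles so that $|\beta-\theta(t_1)|\le\pi$.
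2. The group turns rigidly about its fixed centroid $c$, starting from rest, with
$$\ddot\theta=-k_p(\theta-\beta)-k_v\dot\theta. \tag{6}$$
Thus $p_i(t)=c+R_{\theta(t)-\theta(t_1)}(p_i(t_1)-c)$, where $R_\varphi$ is rotation by $\varphi$. The controls $u_i=\ddot p_i$ produce this motion.
3. When the rotation has converged, at time $t_2$, each robot switches to $u_i=\hat u_i$ for good.

In [1], convergence means reaching the state $\theta=\beta$, $\dot\theta=0$. A nonconstant solution of (6) cannot reach this equilibrium in finite time. To cover both that idealization and an actual switch, we count the limit as a state of Phase 2 and require at $t_2$ only that

$$D_G\cos(\beta-\theta)>D_s. \tag{7}$$

All the dynamics we need is in the following lemma.

**Lemma 3 (No Return).** *Let $k_p,k_v>0$, and let the scalar function $f$ satisfy*

$$\ddot f=-k_p(f-f_d)-k_v\dot f\qquad(t\ge t_0) \tag{8}$$

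*for a constant target $f_d$. Then $(f,\dot f)\to(f_d,0)$ exponentially. If $\dot f(t_0)=0$ and $f(t_0)<f_d$, then $f(t)>f(t_0)$ for all $t>t_0$.*

*Proof.* Convergence holds because the roots of $z^2+k_vz+k_p$ have negative real parts. For the second claim, the energy $E=\dot f^2+k_p(f-f_d)^2$ satisfies $\dot E=-2k_v\dot f^2$. Since $\ddot f(t_0)>0$, we have $\dot f\neq0$ just after $t_0$. Hence, for $t>t_0$,

$$k_p(f_d-f(t))^2\le E(t)<E(t_0)=k_p(f_d-f(t_0))^2,$$

and so $f_d-f(t)<f_d-f(t_0)$. ∎

**Theorem 1 (Deadlock Resolution).** *Let $N\in\{2,3\}$ and $k_p,k_v>0$, and let the goals be pairwise $D_G>D_s$ apart. Suppose Phase 1 ends in a system deadlock, of Category A if $N=3$. Then (7) holds at all sufficiently late times of Phase 2 and at its limit. If Phase 3 starts from any state of Phase 2 satisfying (7), then*

1. *for all $t>t_2$, every pair of robots is more than $D_s$ apart and there is no system deadlock;*
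2. *every robot converges exponentially to its goal.*

*Proof.* **Phase 1 → Phase 2.** At $t_1$ every pair touches, by Lemma 1 if $N=2$ and by hypothesis if $N=3$. The angle from $\Delta p_{ij}$ to $\Delta g_{ij}$ is $\beta-\theta$ for every pair, by definition if $N=2$ and by Lemma 2 if $N=3$. The rigid rotation preserves both statements.

**Phase 2 → Phase 3.** Lemma 3 gives $\theta\to\beta$. Since $D_G>D_s$, condition (7) holds at all late times and in the limit.

**Phase 3 → ∞.** Fix a pair $i,j$ and the constant unit vector $n=\Delta p_{ij}(t_2)/D_s$. By (1), the function $s(t)=n^T\Delta p_{ij}(t)$ satisfies (8) with target

$$s_d=n^T\Delta g_{ij}=D_G\cos(\beta-\theta(t_2))>D_s=s(t_2).$$

Moreover $\dot s(t_2)=\dot r_{ij}(t_2)=0$, because the rotation is rigid. Lemma 3 now gives

$$r_{ij}(t)\ge s(t)>D_s\qquad\text{for all }t>t_2.$$

No two robots touch, so Lemma 1 rules out system deadlock. Finally, each coordinate of $p_i$ satisfies (8) with the corresponding coordinate of $g_i$ as target. Hence $p_i\to g_i$ exponentially. ∎

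Theorem 6 of [1] is the case $k_v^2>4k_p$ with the switch at $\theta=\beta$, $\dot\theta=0$.

## 7 Conclusions

The guarantee of [1] follows from two facts: a system deadlock requires contact, and a damped oscillator released from rest off its target never returns to its release point. For two robots, and for Category A triples with equidistant goals, these facts also remove the overdamping assumption and justify a switch in finite time. Approximate detection of deadlock, acceleration limits during the maneuver and larger groups remain outside the result.

## Appendix

### A Monotone Separation without Underdamping

The proof in [1] also shows that distances do not decrease in Phase 3, which keeps the barrier functions non-negative. We recover this for every switch allowed by (7), and also exclude deadlock of individual robots.

**Proposition 1.** *In the setting of Theorem 1, assume $k_v^2\ge4k_p$. Then $\dot r_{ij}\ge0$ and $h_{ij}\ge0$ from $t_1$ on. There is no system deadlock after $t_1$, and no individual robot is in deadlock after $t_1$, except possibly at the instant $t_2$.*

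*Proof.* Write $k_v=\lambda+\mu$ and $k_p=\lambda\mu$ with $\lambda,\mu>0$. For a solution of (8), put $w=\lambda(f_d-f)-\dot f$. Then $\dot w=-\mu w$ and $\frac{d}{dt}(e^{\lambda t}\dot f)=\mu e^{\lambda t}w$. Hence the inequalities

$$0\le\dot f\le\lambda(f_d-f) \tag{9}$$

persist once they hold. If $f$ starts from rest below its target, then $w>0$, so $\dot f>0$ at all later times.

**Phase 2.** Let $\delta=\beta-\theta$. If a state of Phase 2 is a system deadlock, apply Lemma 1 to robot 2 with $e=\Delta p_{21}$ and to robot 1 with $-e$. For $N=3$ this is allowed because the triangle is acute. The result is $e^T\Delta g_{21}\le e^Te$, that is, $D_G\cos\delta\le D_s$. So the state at $t_2$ is not a system deadlock, and $\delta(t_1)\ne0$.

After reflecting in a coordinate axis if necessary, we have $0<\delta(t_1)\le\pi$. Then $0<\dot\theta\le\lambda\delta$ at all finite times of Phase 2 after $t_1$, so every robot is moving. At the switch, whether in finite time or in the limit, we obtain $0\le\dot\theta\le\lambda\delta$ and $0\le\delta\le\pi$. Condition (7) then forces $\delta<\pi/2$.

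**Phase 3.** Keep $n$ and $s$ from the proof of Theorem 1, and let $y=(R_{\pi/2}n)^T\Delta p_{ij}$. With $\delta$ and $\dot\theta$ evaluated at $t_2$, the function $y$ satisfies (8) with $y(t_2)=0$ and target $y_d=D_G\sin\delta$. By (7) and $\delta\le\tan\delta$,

$$0\le\dot y(t_2)=D_s\dot\theta\le\lambda D_s\delta\le\lambda D_G\cos\delta\tan\delta=\lambda y_d.$$

Thus both $s$ and $y$ satisfy (9) from $t_2$ on, so both are non-decreasing and non-negative. Therefore $r_{ij}\dot r_{ij}=s\dot s+y\dot y\ge0$. Since $\dot r_{ij}=0$ in Phase 2, formula (2) gives $h_{ij}\ge0$ in both phases. For $t>t_2$ no pair touches, so Lemma 1 shows that no robot is in deadlock. ∎

### B Three Goals at Unequal Distances

If $D_G$ is only the least distance between three goals, the strategy can be unsafe. Take $D_s=1$ and robots at rest with

$$p_1=(-\tfrac12,0),\quad p_2=(\tfrac12,0),\quad p_3=(0,\tfrac{\sqrt3}{2}),\qquad g_1=(\tfrac32,0),\quad g_2=(-\tfrac32,0),\quad g_3=(0,0).$$

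All $b_{ij}$ vanish, and each $g_i-p_i$ is a non-negative combination of the vectors $p_j-p_i$. Hence $\hat u_i^Tu\le0$ for every feasible $u$, so $u_i^*=0$. This is a Category A deadlock with goals at least $3/2$ apart. Phase 2 makes a half turn, after which $\Delta p_{13}=(\tfrac12,\tfrac{\sqrt3}{2})$. Release from rest gives $\ddot r_{13}(t_2)=k_p(\tfrac34-1)<0$, so $r_{13}$ drops below $D_s$.

If safety is not required, the two conclusions stated in [1] hold for arbitrary goals, given overdamped gains and release from rest. Each coordinate of $p_i$ converges by Lemma 3. If it starts off its target, its derivative is nonzero for all $t>t_2$, by the remark after (9) applied to that coordinate or its negative. Every robot is then either moving or at its goal, and so is not in deadlock.
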